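# Online versus Offline Restart Timing: Limits on the Downtime of Resilient Cyber-Physical Systems with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Proactive restart protects a cyber-physical system by cycling through a trusted safety controller, a main controller that may be corrupted, and a reboot. The durations of these statuses can be fixed offline or chosen online from the plant state. We ask how much the online choice can reduce the *downtime*, the worst-case long-run fraction of time during which the main controller is not running. We consider controllable linear plants that start at the origin, a box of inputs shared by the adversary and the safety controller, and a compact convex safety set with the origin in its interior. Our lower bounds hold for every restart time, while our constructions need a sufficiently short one.

We first compute the optimal offline downtime exactly. If the plant is not asymptotically stable, it equals $1/2$, and the online downtime is at least $1/3$. The constant $1/3$ is approached by single-input undamped plants with rationally independent frequencies as the safety set grows. If the plant is asymptotically stable, has order $n$, and has offline downtime $q>0$, then the online downtime is at least $(q/44)^{9n}$. For $n\ge2$, some such plants have online downtime at most $(11q)^{n-1}$. For each fixed $q\in(0,1/2)$, the largest possible saving is exponential in $n$.

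## 1 Introduction

A cyber-physical system (CPS) whose controller can be taken over cannot rely on that controller for safety. Proactive restart architectures [2, 3] therefore expose the main controller for a limited time only. A hardware timer then forces a reboot, and a safety controller drives the plant while the external interfaces are closed. The mission makes no progress during these two steps.

Al Maruf, Niu, Clark, Mertoguno and Poovendran [1] describe such architectures through their *timing parameters*, the times spent in each cyber status. They compute fixed timing parameters that certify safety and compare architectures by availability. They also note that the parameters can be computed online from the state, as in [2], or offline, as in [3]. Their framework does not say what is lost by fixing the parameters in advance.

Online timing saves time when the state is far from danger. The adversary, however, steers the state, and can try to keep it near danger most of the time. In this paper, we determine how much of the saving survives such an adversary when the plant is linear. Our contributions are as follows, under the model of Sections 3 and 4.

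- We give a formula for the optimal offline downtime. Periodic schedules approach it, so aperiodic schedules gain nothing (Theorem 5.4).
- For plants that are not asymptotically stable, we show that online timing can lower the downtime from $1/2$ to no less than $1/3$, and that this constant is sharp (Theorem 5.5).
- For asymptotically stable plants of order $n\ge2$ with offline downtime $q\in(0,1/2)$, we show that the smallest possible online downtime is $e^{-\Theta(n)}$ for fixed $q$. It is $q^{\Theta(n)}$, with absolute constants, when $q\le1/121$ (Theorem 5.9).
- As the main tool, we prove that a bounded stationary input can hold any scalar output of a stable system of order $n$ within a factor $1-\eta$ of its peak with probability at least $\frac12(\eta/44)^{8n}$. This bound does not depend on the poles or on the number of inputs (Theorem 5.7).

The lower bounds cover all causal switching rules, including a trusted monitor that watches the state continuously. The matching designs measure the state once per cycle and keep no memory across a restart. We determine the range of possible savings, not the online downtime of every individual plant.

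Section 2 reviews related works. Section 3 gives the system and threat models, and Section 4 formulates the problem. Section 5 contains the results and proofs. Section 6 presents a case study, and Section 7 concludes.

## 2 Related Works

The Simplex architecture [4] switches to a verified controller when a trusted module detects danger. Restart-based architectures replace this module by a timer. The scheme in [5] restarts periodically, and the scheme in [2] sets each restart time by online reachability analysis. In [3], the exposure time is computed offline, while the end of the safety interval depends on the state. The framework of [1] unifies these schemes and has been followed by conditions for interconnected systems [6]. Recent works treat the schedulability of restarts [7] and the activation of backup controllers [8]. These works give sufficient conditions for particular designs. To our knowledge, none bounds the downtime of all state-dependent designs.

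The closest impossibility results are due to Trodden, Maestre and Ishii [9, 10]. They use left eigenvectors to find disturbance sizes for which no safe policy exists, and in [9] they obtain a threshold of at most $1/2$ when the input set of an unstable plant is split between an attacker and a defender. In their model both players act at every step, so there is no schedule to choose. Lemma 5.3 adapts the eigenvector argument to adaptive schedules. The scaling factor $\beta$ in Section 4 is the critical disturbance scaling studied in [11].

State-triggered and time-triggered decisions have long been compared in sampled-data control [12]. There the resource is the number of samples. Here it is the time during which an adversary is denied the actuator.

Boyd and Doyle [13] bound the peak gain of a scalar system of order $n$ by $O(n)$ times its $H_\infty$ norm; see [14] for continuous time. Thus a sinusoid attains a fraction of order $1/n$ of the peak. Our problem requires nearly the whole peak, attained with a frequency that is uniform over all plants. We are not aware of an earlier bound of this kind.

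We use several known ideas. The offline design for stable plants uses extremal aiming [15]. The pointwise estimate in Lemma 5.6 is a standard Nikolskii-type inequality [16]. Proposition 5.8 uses occupation measures for separated time scales [17], and it was suggested by upcrossing inequalities for martingales and ergodic averages [18, 19]. The required forms are proved below.

## 3 System and Threat Model

### 3.1 System Model

We write $|a|$ for the $\ell^1$ norm of a vector and $|S|$ for the Lebesgue measure of a set. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=1$. For $\varphi:[0,\infty)\to\mathbb R^m$, we let $\|\varphi\|=\int_0^\infty|\varphi(t)|\,dt$.

The plant is
$$\dot x_t=Ax_t+Bu_t,\qquad x_0=0,\qquad u_t\in\mathcal U=[-1,1]^m, \tag{1}$$
where $x_t\in\mathbb R^n$, and the state is measured exactly. The following assumption is in force throughout.

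**Assumption 3.1.** The pair $(A,B)$ is controllable. The safety set $\mathcal C$ is compact and convex, and contains the origin in its interior.

### 3.2 Threat Model

As in the worst-case analysis of [1], the main controller is treated as corrupted whenever it runs. An *attack* is a measurable signal $w:[0,\infty)\to\mathcal U$, and $u_t=w_t$ in the *corrupted* status. The adversary knows the plant and the design. It cannot alter the timer or the safety controller.

## 4 Timing Designs and Problem Formulation

### 4.1 Timing Behaviors

The system repeats a cycle of three statuses. In status *SC*, the safety controller chooses $u_t\in\mathcal U$. The *corrupted* status follows. Either status may have zero length. The cycle ends with a *restart* of fixed length $\tau_r>0$, during which $u_t=0$.

A *design* is a deterministic causal rule for the durations of the first two statuses and for the input in *SC*. In an *online* design, all these decisions may depend on the whole past trajectory. In an *offline* design, the sequence of durations is fixed in advance but need not be periodic. The safety controller may use feedback in both cases.

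A design is *safe* if $x_t\in\mathcal C$ for all $t\ge0$ under every attack. Let $D$ be the set of times spent in *SC* or *restart*, and let $D_T=D\cap[0,T]$. The *downtime* of a design is
$$\sup_w\ \limsup_{T\to\infty}\frac{|D_T|}{T}.$$

### 4.2 Problem Formulation

Let $q_{\rm off}$ and $q_{\rm on}$ be the infima of the downtime over all $\tau_r>0$ and all safe offline and online designs, respectively. Clearly $q_{\rm on}\le q_{\rm off}$.

**Problem 4.1.** Compute $q_{\rm off}$, and determine how small $q_{\rm on}$ can be given $q_{\rm off}$ and the order $n$.

When $A$ is Hurwitz, the closure of the reachable set is the compact convex set
$$\mathcal R=\Big\{\int_0^\infty e^{As}Bv_s\,ds:\ v_s\in\mathcal U\Big\}.$$
In this case we define $\beta=\max\{b\in[0,1]:b\mathcal R\subseteq\mathcal C\}$, which is positive. When $A$ is not Hurwitz, we set $\beta=0$.

## 5 Limits on the Downtime

### 5.1 Preliminaries

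All our constructions are *duty-cycle designs*. Such a design is given by a period $\delta>0$, a duty function $d:\mathbb R^n\to[0,1]$, and a policy $\mu:\mathbb R^n\to\mathcal U$. After each restart it measures the state $x$ and applies the constant input $\mu(x)$ for time $d(x)\delta$. It then exposes the main controller for time $(1-d(x))\delta$ and restarts, with $\tau_r=\delta^2$. The design is offline if $d$ is constant.

**Lemma 5.1.** Let $V$ be continuously differentiable near a compact set $\Omega$, and let $\mu=-\operatorname{sgn}(B^\top\nabla V)$. If a cycle starts at $x\in\Omega$ and ends at $x^+$, then $V(x^+)-V(x)\le\delta(\Theta(x)+o(1))$, where
$$\Theta(x)=\nabla V(x)^\top Ax+(1-2d(x))\,|B^\top\nabla V(x)|.$$
The error tends to zero as $\delta\to0$, uniformly in $x$ and in the attack.

*Proof.* The state stays within $O(\delta)$ of $x$ during the cycle, so $\nabla V(x_t)=\nabla V(x)+o(1)$. The term $\nabla V(x)^\top Bu_t$ equals $-|B^\top\nabla V(x)|$ in *SC*. It is at most $|B^\top\nabla V(x)|$ in *corrupted*, and it vanishes in *restart*. Integrating $\dot V$ gives the claim. ∎

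The next two lemmas give inequalities that every safe design satisfies.

**Lemma 5.2.** Let $A$ be Hurwitz and $\beta<1$. There is $c\in\mathbb R^n$ such that $g(t)=B^\top e^{A^\top t}c$ has $\|g\|=1$ and the following holds. For every safe design and every attack $w$, the signal $y_t=\int_0^tg(s)^\top w_{t-s}\,ds$ satisfies
$$(y_t-\beta)_+\le2G_D(t),\qquad G_D(t)=\int_0^t|g(s)|\,\mathbf 1_D(t-s)\,ds. \tag{2}$$
Moreover, $\int_0^TG_D(t)\,dt\le|D_T|$.

*Proof.* Since $\beta$ is maximal, some $\bar x\in\mathcal R$ has $\beta\bar x$ on the boundary of $\mathcal C$. Let $c$ be an outward normal there. Every $x\in\mathcal C$ then satisfies $c^\top x\le\beta c^\top\bar x\le\beta\|g\|$. The origin is interior, so $\|g\|>0$, and we scale $c$ to get $\|g\|=1$.

The inputs $u$ and $w$ differ only on $D$, and by at most $2$ in each entry. Hence $y_t-2G_D(t)\le c^\top x_t\le\beta$, which gives (2). The last claim follows from Fubini's theorem. ∎

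Now suppose that $A$ is not Hurwitz. Choose $p\ne0$ with $p^*A=(\sigma+\mathrm i\omega)p^*$ and $\sigma\ge0$. By controllability, $p^*B\ne0$. For $\theta\in\mathbb R$, define
$$\gamma_\theta(t)=\operatorname{Re}\big(e^{-\mathrm i(\omega t+\theta)}p^*B\big)^\top\in\mathbb R^m.$$

**Lemma 5.3.** Let $M=\max_{x\in\mathcal C}|p^*x|$. For every safe design and every $\theta$, there is an attack under which, for all $T$,
$$\int_0^T|\gamma_\theta(t)|\,dt\le2\int_{D_T}|\gamma_\theta(t)|\,dt+M. \tag{3}$$

*Proof.* Let $y_t=\operatorname{Re}(e^{-\mathrm i(\omega t+\theta)}p^*x_t)$, so that $\dot y_t=\sigma y_t+\gamma_\theta(t)^\top u_t$. On a corrupted interval that begins at time $s$, the adversary plays $\operatorname{sgn}(y_s)\operatorname{sgn}\gamma_\theta(t)$. Since the design is causal, this defines an attack interval by interval. On corrupted intervals, $|y_t|$ grows at rate at least $|\gamma_\theta(t)|$. On $D$, it decreases at rate at most $|\gamma_\theta(t)|$. Finally, $y_0=0$ and $|y_T|\le M$. ∎

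### 5.2 Offline Timing

The offline problem has an exact solution.

**Theorem 5.4.** Under Assumption 3.1, $q_{\rm off}=(1-\beta)/2$. Periodic designs approach this value as $\tau_r\to0$.

*Proof.* In an offline design, $D$ does not depend on the attack. If $A$ is Hurwitz and $\beta<1$, we may therefore maximize (2) over $w$ separately for each $t$. This gives $\int_0^t|g|-\beta\le2G_D(t)$. Averaging over $[0,T]$ shows that the downtime is at least $(1-\beta)/2$. There is nothing to prove when $\beta=1$.

If $A$ is not Hurwitz, we average (3) over $\theta\in[0,2\pi]$. The average of $|\gamma_\theta(t)|$ is a positive constant independent of $t$. Hence $T\le2|D_T|+O(1)$.

For the upper bound, fix a constant duty $d$ slightly larger than $(1-\beta)/2$. We construct $V\ge0$ with $V(0)=0$ and $r>0$ such that $\{V\le r\}$ is a compact subset of the interior of $\mathcal C$, and $\Theta<0$ on $\{0<V\le r\}$.

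Suppose that $A$ is Hurwitz, and let $b=1-2d\in(0,\beta)$. Choose $Q\succ0$ with $QA+A^\top Q\prec0$, and let $V$ be the squared $Q$-distance to $b\mathcal R$. Write $x=\bar x+z$, where $\bar x$ is the $Q$-projection of $x$ onto $b\mathcal R$. Then $\nabla V(x)=2Qz$. The set $b\mathcal R$ is invariant under all inputs in $b\,\mathcal U$, so
$$z^\top QA\bar x+b|B^\top Qz|\le0.$$
Thus $\Theta(x)\le2z^\top QAz<0$ whenever $z\neq0$. Since $b\mathcal R$ lies in the interior of $\mathcal C$, any small $r$ works.

Suppose that $A$ is not Hurwitz, so $d>1/2$. Choose $F$ and $Q\succ0$ with $x^\top Q(A+BF)x<0$ for $x\ne0$, and let $V=x^\top Qx$. For $x\neq0$,
$$\Theta(x)<2\big(\|Fx\|_\infty-(2d-1)\big)\,|B^\top Qx|.$$
The right side is nonpositive near the origin, so again any small $r$ works.

Now take $\delta$ small. A cycle that starts with $V\le r/2$ ends with $V\le r$. By Lemma 5.1, a cycle that starts with $r/2\le V\le r$ decreases $V$. Within a cycle the state moves by $O(\delta)$, so it remains in $\mathcal C$. The design is safe, and its downtime is $(d+\delta)/(1+\delta)$. ∎

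### 5.3 Online Timing for Plants That Are Not Asymptotically Stable

An online design can take control at those phases of an oscillation where the input has the most effect. The next theorem bounds the resulting gain.

**Theorem 5.5.** Suppose that $A$ is not Hurwitz.

1. Always $q_{\rm on}\ge1/3$.
2. If $A$ has a real eigenvalue $\sigma\ge0$, then $q_{\rm on}=1/2$.
3. Let $m=1$ and $n=2k$, and let $A$ have eigenvalues $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_k$ with rationally independent $\omega_j>0$. Then $q_{\rm on}\to1/3$ when $\mathcal C$ is replaced by $r\mathcal C$ and $r\to\infty$.

*Proof.* If $\omega=0$ in Lemma 5.3, choose $\theta$ so that the constant vector $\gamma_\theta$ is nonzero. Then (3) gives $q_{\rm on}\ge1/2$, and Theorem 5.4 completes part 2.

Let $\omega\neq0$. Each entry of $\gamma_0$ is a multiple of some $\cos(\omega t+\phi)$. With $\kappa=\sqrt3/2$, we have $|\cos|\le\kappa+(|\cos|-\kappa)_+$. The means of $|\cos|$ and $(|\cos|-\kappa)_+$ are $2/\pi$ and $1/\pi-\kappa/3$. Substituting in (3) and dividing by the sum of the amplitudes yields
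$$\frac{2T}{\pi}\le2\kappa|D_T|+2\Big(\frac1\pi-\frac\kappa3\Big)T+O(1).$$
Thus $|D_T|\ge T/3-O(1)$, which proves part 1.

For part 3, choose coordinates $z\in\mathbb C^k$ with $\dot z_j=\mathrm i\omega_jz_j+u$. Let $V=\|z\|_2$, $\zeta=z/\|z\|_2$, and $Y(\zeta)=\sum_j\zeta_j$. Then $\dot V=u\operatorname{Re}Y$.

Fix $q\in(1/3,1)$. The indicator of $\{|\cos\phi|\ge\cos(\pi q'/2)\}$ has mean $q'$. The mean of $|\cos\phi|$ times one minus twice this indicator is $\frac2\pi(1-2\sin(\pi q'/2))$, which is negative for $q'>1/3$. By approximation, there is a continuous function $\psi$ from the circle to $[0,1]$ whose mean is less than $q$, and for which $|\cos\phi|(1-2\psi(\phi))$ has mean $-c_0<0$. On the unit sphere, define the continuous functions
$$d_0=\psi(\arg Y)\min\{1,|Y|/\eta\},\qquad \Theta_0=|\operatorname{Re}Y|\,(1-2d_0),$$
where $\eta=c_0/(4\sqrt k)$.

Rotate the entries of a unit vector $\zeta$ by independent uniform phases $\phi_j$. The law of $Y$ is then rotation invariant, and $\mathbb E|Y|\ge\max_j|\mathbb E\,Ye^{-\mathrm i\phi_j}|\ge k^{-1/2}$. Therefore
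$$\mathbb E\,d_0\le\operatorname{mean}\psi<q,\qquad \mathbb E\,\Theta_0\le-c_0k^{-1/2}+2\eta<0.$$
By Weyl's equidistribution theorem, time averages along the free rotation converge to these expectations. By equicontinuity, they do so uniformly in $\zeta$. Fix $L$ such that the averages of $d_0$ and $\Theta_0$ over $[0,L]$ are uniformly below $q$ and $0$, respectively.

Over a time interval of length $L$, any input moves $z$ by at most $\ell=L\sqrt k$ from its free rotation. Hence there is $\rho>\ell$ such that both uniform bounds persist along all trajectories that start with $V\ge\rho$. They also persist for averages over the starting times of cycles when $\delta$ is small.

Set $d=d_0$ if $V\ge\rho+\ell$, and $d=0$ otherwise. Let $\mu=-\operatorname{sgn}\operatorname{Re}Y$. Choose a small $\delta$ such that $L$ is a multiple of $\delta+\delta^2$, and divide time into blocks of length $L$.

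A block that starts with $V<\rho$ has $d=0$ throughout. Every other block has $d\le d_0$. So each block has downtime below $q$.

A block that starts with $\rho+2\ell\le V\le\rho+3\ell$ has $d=d_0$ throughout, and it decreases $V$ by Lemma 5.1. A block that starts with $V<\rho+2\ell$ ends with $V<\rho+3\ell$. Hence $V\le\rho+4\ell$ at all times, and the design is safe for all large $r$. ∎

### 5.4 Online Timing for Asymptotically Stable Plants

By (2), the adversary can force a large downtime if it can bring $y_t$ near its peak often. Repeating one worst-case input gives no uniform bound, because the input can last as long as the slowest mode while the peak lasts only as long as the fastest. We therefore separate the time scales and nest the fast attacks inside the slow ones.

Let $A$ be Hurwitz with eigenvalues $-\lambda_1,\dots,-\lambda_n$, and let $\sigma_j=\operatorname{Re}\lambda_j>0$. The shift $(S_s\varphi)(t)=\varphi(t+s)$ is a contraction for $\|\cdot\|$ when $s\ge0$.

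**Lemma 5.6.** Let $g(t)=B^\top e^{A^\top t}c$ and $0<\varepsilon\le1/44$. There are $K\le n$ intervals $(a_k,b_k)$ with $0<a_k<b_k\le a_{k+1}$, and shift-invariant real spaces $E_k$ of dimension at most $n_k$, where $\sum_kn_k=n$, such that the following hold.

1. $g=g_1+\dots+g_K$ with $g_k\in E_k$.
2. $\prod_k(a_k/b_k)\ge\varepsilon^{2en}$.
3. For every $\varphi\in E_k$ and $T>0$,
$$\int_0^T|\varphi|\le2\varepsilon\frac{T}{a_k}\|\varphi\|,\qquad\int_{b_k}^\infty|\varphi|\le2\varepsilon\|\varphi\|. \tag{4}$$

*Proof.* Let $f_j(t)=\min\{\sigma_jt,1/(\sigma_jt)\}^{1/2}$ for $t>0$. The open set $\{\sum_jf_j>\sqrt\varepsilon\}$ contains every $1/\sigma_j$ and is bounded away from $0$ and $\infty$. Let $(a_k,b_k)$ be those of its components that contain some $1/\sigma_j$, in increasing order.

Put $J_k=\{j:1/\sigma_j\in(a_k,b_k)\}$ and $n_k=\#J_k$. Let $E_k$ consist of the functions $B^\top e^{A^\top t}p$, with $p$ in the real spectral subspace of $A^\top$ that corresponds to $J_k$. Decomposing $c$ proves part 1.

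Let $\theta=2/\log(1/\varepsilon)<1$. On each interval, $\sum_jf_j^\theta\ge(\sum_jf_j)^\theta\ge\varepsilon^{\theta/2}=1/e$. Also $\int_0^\infty f_j^\theta\,dt/t=4/\theta$. Hence
$$\sum_k\log(b_k/a_k)\le4en/\theta=2en\log(1/\varepsilon),$$
which is part 2.

For part 3, note that $\sum_jf_j=\sqrt\varepsilon$ at $a_k$ and at $b_k$. With $H=\sum_{j\in J_k}\sigma_j$ and $L=\sum_{j\in J_k}\sigma_j^{-1/2}$, this gives
$$Ha_k\le\varepsilon,\qquad L^2/b_k\le\varepsilon.$$

Each entry of $\varphi$ lies in the complex solution space $\mathcal X$ of $\prod_{j\in J_k}(d/dt+\lambda_j)f=0$. Let $\{e_i\}$ be an orthonormal basis of $\mathcal X$ in $L^2(0,\infty)$. We have $|e_i(0)|^2=-2\operatorname{Re}\langle e_i',e_i\rangle$. Taking the trace of $d/dt$ on $\mathcal X$ gives $\sum_i|e_i(0)|^2=2H$. By the Cauchy–Schwarz inequality, applied to all shifts of $f\in\mathcal X$,
$$\sup|f|^2\le2H\int_0^\infty|f|^2\le2H\sup|f|\int_0^\infty|f|.$$
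Thus $\sup|f|\le2H\int_0^\infty|f|$. Summing over the entries of $\varphi$ proves the first bound in (4).

Finally, let $h_j=b_k\sigma_j^{-1/2}/L$ for $j\in J_k$, so that $\sum h_j=b_k$. On $\mathcal X$, the operator $S_{h_j}-e^{-\lambda_jh_j}$ is $d/dt+\lambda_j$ times a function of $d/dt$. The product of these operators therefore vanishes on $\mathcal X$. Expanding the product and isolating the term $S_{b_k}$ gives
$$\|S_{b_k}\varphi\|\le\Big(\prod_{j\in J_k}(1+e^{-\sigma_jh_j})-1\Big)\|\varphi\|.$$
Since $\sum e^{-\sigma_jh_j}\le\sum1/(\sigma_jh_j)=L^2/b_k\le\varepsilon$, the factor is at most $e^\varepsilon-1\le2\varepsilon$. ∎

We now construct the attack.

**Theorem 5.7.** Let $A\in\mathbb R^{n\times n}$ be Hurwitz, and let $g(t)=B^\top e^{A^\top t}c$ have $\|g\|=1$. For every $\eta\in(0,1)$, there is a stationary process $(w_t)_{t\in\mathbb R}$ with values in $\mathcal U$ such that $Y_t=\int_0^\infty g(s)^\top w_{t-s}\,ds$ satisfies
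$$\mathbb P(Y_0\ge1-\eta)\ge\tfrac12(\eta/44)^{8n}.$$

*Proof.* Apply Lemma 5.6 with $\varepsilon=\eta/44$, and let $M_k=\|g_k\|$. Then $\sum_kM_k\ge1$.

*Step 1: Each $g_k$ has many approximate periods.* Define
$$G_k=\{s\in[0,a_k]:\|S_sg_k-g_k\|\le3\varepsilon M_k\}.$$
We claim that
$$|G_k|\ge a_k(\varepsilon/3)^{n_k}. \tag{5}$$
This is trivial if $M_k=0$. Otherwise, the ball of radius $M_k$ in $E_k$ is covered by at most $(3/\varepsilon)^{n_k}$ closed balls of radius $\varepsilon M_k$. One of them contains $S_sg_k$ for all $s$ in a compact set $I\subseteq[0,a_k]$ with $|I|\ge a_k(\varepsilon/3)^{n_k}$.

Let $s_0=\min I$. By (4), $\|S_{s_0}\varphi\|\ge(1-2\varepsilon)\|\varphi\|$ for all $\varphi\in E_k$. Hence, for $s\in I$,
$$(1-2\varepsilon)\|S_{s-s_0}g_k-g_k\|\le\|S_sg_k-S_{s_0}g_k\|\le2\varepsilon M_k.$$
Thus $I-s_0\subseteq G_k$, which proves (5).

*Step 2: The process.* Let $\Pi_1,\dots,\Pi_K$ be independent Poisson processes on $\mathbb R$ with rates $\varepsilon/b_k$. Call $t$ *$k$-covered* if $\Pi_k$ has a point in $(t-2b_k,t]$, and let $p_k(t)$ be the last such point.

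If $t$ is not $K$-covered, set $v_t=0$. Otherwise, let $k$ be the smallest index such that $t$ is $l$-covered for all $l\ge k$, and set
$$v_t=\operatorname{sgn}g_k(t-p_k(t)).$$
The process $w_t=v_{-t}$ is stationary, and $Y_0=\int_0^\infty g(t)^\top v_t\,dt$.

*Step 3: An event on which all scales align.* Let $\mathcal E_k$ be the event that $\Pi_k$ has exactly one point in $[-a_k,b_k]$ and that this point is $-s_k$ with $s_k\in G_k$. Then
$$\mathbb P(\mathcal E_k)=\frac{\varepsilon|G_k|}{b_k}\,e^{-\varepsilon(a_k+b_k)/b_k}.$$
Let $\mathcal E=\bigcap_k\mathcal E_k$. By independence, (5), and Lemma 5.6,
$$\mathbb P(\mathcal E)\ge\Big(\frac{\varepsilon^2e^{-2\varepsilon}}{3}\Big)^n\varepsilon^{2en}\ge\varepsilon^{8n}. \tag{6}$$
The last step uses $e^{-2\varepsilon}/3\ge\varepsilon^{1/2}$ and $2e+5/2<8$.

*Step 4: The output on this event.* Condition on $\mathcal E$ and on $s_k$, and put $\varphi=S_{s_k}g_k\in E_k$. Every $t\in[0,b_k]$ is $l$-covered for all $l\ge k$, and $p_k(t)=-s_k$. So $v_t=\operatorname{sgn}\varphi(t)$, unless $k>1$ and $t$ is $(k-1)$-covered.

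Suppose that $k>1$ and $t\ge2a_k$. Then $(t-2b_{k-1},t]\subseteq(0,\infty)$. Under the conditioning, $\Pi_{k-1}$ has no points in $(0,b_{k-1}]$ and keeps its Poisson law beyond $b_{k-1}$. Hence $t$ is $(k-1)$-covered with conditional probability at most $2\varepsilon$.

By (4), the intervals $[0,2a_k]$ and $[b_k,\infty)$ carry at most $4\varepsilon\|\varphi\|$ and $2\varepsilon\|\varphi\|$ of the mass of $|\varphi|$. A time at which $v_t\ne\operatorname{sgn}\varphi(t)$ loses at most $2|\varphi(t)|$. Therefore
$$\mathbb E\Big[\int_0^\infty\varphi(t)^\top v_t\,dt\ \Big|\ \mathcal E,s_k\Big]\ge\big(1-2(4\varepsilon+2\varepsilon+2\varepsilon)\big)\|\varphi\|.$$
Since $\|\varphi-g_k\|\le3\varepsilon M_k$, it follows that
$$\mathbb E\Big[\int_0^\infty g_k(t)^\top v_t\,dt\ \Big|\ \mathcal E\Big]\ge\big((1-16\varepsilon)(1-3\varepsilon)-3\varepsilon\big)M_k\ge(1-22\varepsilon)M_k.$$
Summing over $k$ gives $\mathbb E[1-Y_0\mid\mathcal E]\le22\varepsilon=\eta/2$. As $Y_0\le1$, Markov's inequality gives $\mathbb P(Y_0\ge1-\eta\mid\mathcal E)\ge1/2$. Together with (6), this completes the proof. ∎

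For $q\in(0,1/2)$, let $Q_n(q)$ be the infimum of $q_{\rm on}$ over all Hurwitz plants of order $n$ and all safety sets that satisfy Assumption 3.1 and have $q_{\rm off}=q$. The next result shows that an exponential dependence on $n$ does occur.

**Proposition 5.8.** For $n\ge2$ and $q\in(0,1/2)$,
$$Q_n(q)\le\min\big\{(4eq)^{n-1},\ 2^{1-(1-2q)^2n/6}\big\}.$$
Single-input plants with real poles suffice for this bound.

*Proof.* *Step 1: The plant.* For $\Lambda>1$, consider the controllable plant $\dot x_j=\Lambda^{-j}(u-x_j)$, $j=1,\dots,n$. Its state remains in $[-1,1]^n$. Define the norm
$$V(x)=|x_1|+\sum_{j=1}^{n-1}|x_{j+1}-x_j|.$$
Let $V^*=\max_{\mathcal R}V$ and $\mathcal C=\{V\le(1-2q)V^*\}$. Then $\beta=1-2q$, so $q_{\rm off}=q$ by Theorem 5.4.

Clearly $V^*\le2n-1$. In the definition of $\mathcal R$, take $v_s=(-1)^j$ on $[\Lambda^{j-1/2},\Lambda^{j+1/2})$. Then $x_j\to(-1)^j$ as $\Lambda\to\infty$. Hence $V^*\to2n-1$.

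When $u=0$, the entries of $x$ are multiplied by factors in $[0,1]$ that increase with $j$. Such a map is a convex combination of maps that set an initial segment of the entries to zero. None of these increases $V$, so $V$ does not increase when $u=0$.

*Step 2: The design.* Fix $q'\in(q,1/2)$, and put $\beta'=1-2q'$ and $\alpha=\beta'(2n-1)$. For large $\Lambda$, we can choose $\alpha'$ with $\alpha<\alpha'<(1-2q)V^*$. Use $\mu=0$, with $d(x)=1$ if $V(x)\ge\alpha'$ and $d(x)=0$ otherwise.

A cycle with $d=1$ does not increase $V$. A cycle with $d=0$ keeps $V\le\alpha'+O(\delta)$. So the design is safe for small $\delta$. Moreover, $V\ge\alpha$ throughout each cycle with $d=1$. Letting $\delta\to0$ gives $q_{\rm on}\le\Delta_\Lambda$, where $\Delta_\Lambda$ is the supremum over all inputs of the upper density of $\{t:V(x_t)\ge\alpha\}$.

*Step 3: A martingale limit.* Take an input and a sequence of horizons that attain $\Delta_\Lambda$ within $1/\Lambda$. Let $\nu_\Lambda$ be a weak limit point of the corresponding occupation measures of $(u_t,x_t)$. The set $\{V\ge\alpha\}$ is closed, so $\nu_\Lambda(V\ge\alpha)\ge\Delta_\Lambda-1/\Lambda$.

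For a polynomial $F(x_j,\dots,x_n)$, the time average of $\dot F$ tends to zero. Thus
$$\int\sum_{i\ge j}\Lambda^{j-i}(u-x_i)\,\partial_iF\ d\nu_\Lambda=0.$$
Let $\Lambda\to\infty$ along a sequence on which $\Delta_\Lambda$ tends to its upper limit and $\nu_\Lambda$ converges weakly to the law of some $(U,X)$. Then $\mathbb E[(U-X_j)\,\partial_jF(X)]=0$.

Every polynomial in $x_j,\dots,x_n$ has the form $\partial_jF$, so $X_j=\mathbb E[U\mid X_j,\dots,X_n]$. Hence $X_n,X_{n-1},\dots,X_1$ is a martingale with values in $[-1,1]$, and
$$Q_n(q)\le\limsup_{\Lambda\to\infty}\Delta_\Lambda\le\mathbb P(V(X)\ge\alpha).$$
Let $N=n-1$, and let $\xi_1,\dots,\xi_N$ be the increments of this martingale. The event $V(X)\ge\alpha$ implies $\sum_i|\xi_i|\ge\alpha-1$.

*Step 4: The first bound.* Put $r_i=1-|\xi_i|/2\ge0$. We claim that $\mathbb P(r_i\le s\mid\text{past})\le2s$ for all $s\geq0$. Only $s<1/2$ needs proof. By symmetry, suppose that the current value is $a\ge0$. A step of size at least $2-2s>1$ must go downward, and it requires $a\ge1-2s$. It ends more than $1$ below the point $1$. The conditional mean of this nonnegative distance is $1-a\le2s$, so Markov's inequality proves the claim.

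Induction now gives $\mathbb P(\sum_ir_i\le s)\le(2s)^N/N!$. The event $V(X)\ge\alpha$ implies $\sum_ir_i\le q'(2N+1)$. We have $(2N+1)^N\le\sqrt e\,(2N)^N$ and $N!\ge\sqrt{2\pi N}(N/e)^N$. The event therefore has probability at most $(4eq')^N$.

*Step 5: The second bound.* After any stopping time, the remaining sum of the $\xi_i^2$ has conditional mean at most $1$. It reaches $2$ with conditional probability at most $1/2$. Divide the steps into stages, ending a stage as soon as its sum of squares reaches $2$. Each stage contributes less than $6$, since $\xi_i^2\le4$. Hence $\mathbb P(\sum_i\xi_i^2\ge6j)\le2^{-j}$ for integers $j\ge0$.

If $\beta'N\ge1$, then $\alpha-1\ge\beta'n$. By the Cauchy–Schwarz inequality, $V(X)\ge\alpha$ then implies $\sum_i\xi_i^2\ge\beta'^2n$. This has probability at most $2^{1-\beta'^2n/6}$. If $\beta'N<1$, then $\beta'^2n<2$ and the same bound is trivial. Letting $q'\downarrow q$ proves both bounds. ∎

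Combining the attack with this construction gives our main result for stable plants.

**Theorem 5.9.** Under Assumption 3.1, every Hurwitz plant of order $n$ with $q_{\rm off}=q>0$ has $q_{\rm on}\ge(q/44)^{9n}$. For $n\ge2$ and $q\in(0,1/2)$,
$$\Big(\frac q{44}\Big)^{9n}\le Q_n(q)\le\min\big\{(11q)^{n-1},\ 2^{1-(1-2q)^2n/6}\big\}.$$
In particular, $Q_n(q)=e^{-\Theta(n)}$ for each fixed $q$, and $q^{18n}\le Q_n(q)\le q^{n/4}$ when $q\le1/121$.

*Proof.* The upper bound follows from Proposition 5.8, since $4e<11$.

For the lower bound, Theorem 5.4 gives $\beta=1-2q$. Take $g$ from Lemma 5.2, and take $w$ from Theorem 5.7 with $\eta=q$. Let $Z_T=\frac1T\int_0^T(Y_t-\beta)_+\,dt\in[0,1]$. By stationarity,
$$\mathbb E Z_T=\mathbb E(Y_0-\beta)_+\ge\tfrac q2(q/44)^{8n}.$$
By the reverse Fatou lemma, some realization of $w$ has $\limsup_TZ_T\ge\frac q2(q/44)^{8n}$.

Use this realization as the attack. Since $|Y_t-y_t|\le\int_t^\infty|g|\to0$, Lemma 5.2 shows that every safe design satisfies
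$$\limsup_{T\to\infty}\frac{|D_T|}{T}\ge\frac q4\Big(\frac q{44}\Big)^{8n}\ge\Big(\frac q{44}\Big)^{9n}.$$
The last assertion uses $q/44\ge q^2$ and $11q\le q^{1/2}$ for $q\le1/121$, together with $n-1\ge n/2$. ∎

The attack in this proof is one open-loop signal that does not depend on the design. The lower bound therefore holds even for a defender that knows the whole attack in advance.

## 6 Case Study

We apply the results to a linear variant of the cruise control example in [1]. We omit the quadratic drag and let the leading vehicle move at constant speed. Let $x_1$ and $x_2$ be the deviations of the trailing vehicle's speed and of the gap from an operating point. Then
$$\dot x_1=-x_1+u,\qquad\dot x_2=-x_1,\qquad|u|\le1.$$

Suppose first that only the speed is constrained, with $|x_1|\le0.6$. The first equation alone is a Hurwitz plant with $\beta=0.6$, so $q_{\rm off}=0.2$. Its impulse response does not change sign. A constant attack therefore gives $y_t\to1$ in (2), and $q_{\rm on}=0.2$ as well.

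Suppose next that both the speed and the gap must stay in bounded bands. The plant has the eigenvalue $0$, so $q_{\rm on}=q_{\rm off}=1/2$ however wide the bands are. The proactive restart design in [1] uses three corrupted epochs, one restart epoch and one safety epoch, so its downtime in our sense is $2/5$. This is consistent with our bound, because the constraint in [1] is one-sided and the leading vehicle accelerates away.

Table 1 compares these cases with two in which online timing helps. All entries follow from the theorems, and no simulation is involved.

| Plant and constraint | $q_{\rm off}$ | $q_{\rm on}$ |
|---|---|---|
| Cruise control, speed band $\pm0.6$ | $0.2$ | $0.2$ |
| Cruise control, speed and gap bands | $1/2$ | $1/2$ |
| Undamped oscillator, growing safety set | $1/2$ | tends to $1/3$ |
| Plant of Proposition 5.8, $n=10$, large $\Lambda$ | $0.01$ | below $2.4\times10^{-9}$ |

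*Table 1. Optimal offline and online downtime.*

The last row needs widely separated poles and a restart that is short compared with the fastest one. It shows that no better uniform lower bound of subexponential form is possible, and it should not be read as a typical saving.

## 7 Conclusion

We compared offline and online timing parameters for proactive restart on controllable linear plants with compact convex safety sets, allowing arbitrarily short restarts. The optimal offline downtime is $(1-\beta)/2$. Without asymptotic stability, online timing improves it by a factor of at most $3/2$, and this factor is sharp. With asymptotic stability and a fixed offline downtime in $(0,1/2)$, the improvement can be exponential in the order of the plant, but no larger.

The constants in the exponent of Theorem 5.9 do not match, and the exact exponent remains open. Other open directions are the optimal downtime for a prescribed restart time and the extension to nonlinear plants.
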